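# When to Stop Multi-Pass SGD for Least Squares: A Phase Transition in the Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** In overparameterized least squares, fitting the label noise has two opposite effects on multi-pass stochastic gradient descent (SGD). It raises the variance of the mean iterate, and it shrinks the residuals that drive the gradient noise. We determine which effect wins for Gaussian data with eigenvalues $\lambda_j\sim j^{-1-r}$, at every stable constant stepsize. Let $1+M$ be the ratio of the stationary loss of single-pass SGD to the Bayes loss. Under a signal-to-noise condition, the optimal stopping time has a phase transition exactly at $1+M=2^{r/(1+r)}$. Below this value, the optimal number of passes over $n$ samples converges to an explicit constant. Above it, the optimal number of passes has order $n^r$, and optimally stopped SGD memorizes a constant fraction of the noise, although overfitting is not benign. When $M>1$, such memorization is optimal for every trace-class covariance of infinite rank, and this threshold is sharp.

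## 1 Introduction

SGD is usually run for several passes and stopped before it overfits. For least squares, the theory of when to stop is largely inherited from gradient descent (GD). One balances the bias and variance of GD, and then arranges for the sampling noise to be no larger.

Zou, Wu, Braverman, Gu and Kakade (2022) write the excess risk of multi-pass SGD as that of GD plus a positive *fluctuation error*. For the spectrum $\lambda_j=j^{-1-r}$ and stepsize $\eta$, they stop both algorithms at $\eta t\asymp n$. They also observe that, in the interpolation regime, the fluctuation error disappears as $t\to\infty$. The two terms of their decomposition therefore respond to overfitting in opposite ways. This suggests a question:

*At a given stepsize, can it be optimal for SGD to memorize label noise, only to reduce its own fluctuation error?*

The answer is yes, and it is governed by the *misadjustment* $M$, the stationary excess risk of single-pass SGD relative to the Bayes loss. Our contributions are the following.

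- **A critical stepsize.** For $\lambda_j\sim j^{-1-r}$ the critical value is $M_c=2^{r/(1+r)}-1$. For $M<M_c$, the optimal number of passes has a finite limit, which diverges like $(M_c-M)^{-1}$. For $M>M_c$ it has order $n^r$, and the resulting risk is strictly below both the early-stopping plateau and the risk of the interpolator.
- **A threshold for all spectra.** If $M>1$, memorizing a constant fraction of the noise is optimal whatever the spectrum. The constant $1$ cannot be lowered.
- **Risk curves that locate the minimum.** The risk is flat to first order for $1\ll t\ll n^{1+r}$. We compute its second-order term uniformly on this plateau, and its limit at all later times. The analysis treats the exact discrete iteration up to the stability threshold, where individual updates can be expansive.

**Notations.** Limits are taken as $n\to\infty$ with the distribution and stepsize fixed. Constants in $\lesssim$ may depend on both. Convergence of random quantities is in probability, and "w.h.p." means with probability tending to one. Matrices carry the trace inner product. On $\mathbb R^n$ we use $\langle f,g\rangle_n=n^{-1}\sum_i f_ig_i$ and its norm $\|\cdot\|_n$.

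## 2 Related Work

**Stopping Multi-Pass SGD.** Lin and Rosasco (2017) and Pillaud-Vivien et al. (2018) choose the number of passes to attain minimax rates. In the latter work it grows with $n$ on hard problems, because the bias decays slowly. Lin et al. (2025) and Yan et al. (2025) prove scaling laws for data reuse with decaying or tuned stepsizes. Jahn et al. (2026) analyze the discrepancy principle at a constant stepsize and obtain stopping times of at most the order used for GD. Yang et al. (2026) derive stopping laws for gradient-flow ensembles. To our knowledge, the transition studied here has not been identified before.

**Exact Risk Curves.** The closest mechanism appears in Paquette et al. (2022). Their Volterra equation shows that the extra risk of SGD is driven by its training loss, and we build on that insight. Their theorem covers a bounded number of passes and needs the top eigenvalue to be a vanishing fraction of the trace. Neither condition holds here. Atanasov et al. (2025) treat decaying spectra in a reduced model based on a Gaussian approximation. The formula for $M$ is classical in adaptive filtering (Feuer and Weinstein, 1985).

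**Overfitting.** Mallinar et al. (2022) identify the tempered risk of interpolation under power laws, and Wang et al. (2024) compute the trade-off between training and test error along the ridge path. Cheng et al. (2022) give problems where every good linear estimator must fit the noise. In our power-law setting GD is consistent without doing so, and the incentive to memorize comes from the algorithm.

## 3 Problem Setup

We observe $n$ independent samples $(x_i,y_i)$. Write $X$ for the design, $\Sigma=X^\top X/n$, $A=XX^\top$, and $\Pi$ for the projection onto the span of the data.

**Multi-Pass SGD.** Starting from $w_0=0$, with independent uniform indices $i_t$,
$$w_{t+1}=w_t-\eta x_{i_t}(x_{i_t}^\top w_t-y_{i_t}).$$

**GD.** The GD iterate with the same stepsize is $\hat w_t=\mathbb E_{\rm SGD}w_t$. With $G=I-\eta\Sigma$, put
$$D_t=\tfrac1n\operatorname{tr}(I-G^{2t}),\qquad V_t=\tfrac1n\operatorname{tr}\big(H\Sigma^\dagger(I-G^t)^2\big),$$
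where $H$ is the population covariance. Run on label noise of variance $\sigma^2$, GD has mean squared training residual $\sigma^2(1-D_t)$ and variance $\sigma^2V_t$. We call $D_t$ the *memorized fraction*. Both quantities increase with $t$ when $\eta\|\Sigma\|_2\le1$.

**Assumption 3.1** (in force throughout).

- **A.** $x\sim\mathcal N(0,H)$ in $\ell^2$, where $H=\operatorname{diag}(\lambda_j)$, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{tr}H<\infty$.
- **B.** $y=\langle w^*,x\rangle+\xi$, with independent centered noise of variance $\sigma^2>0$.
- **C.** The coordinates of $w^*$ are independent $\mathcal N(0,\omega^2)$ variables, independent of the features and noise.
- **D.** The stepsize is stable: $\eta\lambda_1<1$ and $\gamma:=\sum_j\frac{\eta\lambda_j}{2(1-\eta\lambda_j)}<1$.

Parts A–C are the Gaussian case of the model of Zou et al. (2022). Part D is the mean-square stability condition of single-pass SGD, and it implies $\eta\lambda_1<2/3$. The misadjustment is
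$$M=\frac{\gamma}{1-\gamma}.$$
It increases from $0$ to $\infty$ over the stable stepsizes.

Conditionally on $X$, define twice the expected excess risk,
$$R_t=\mathbb E_{{\rm SGD},w^*,\xi}\|w_t-w^*\|_H^2.$$
Its limit $R_\infty$ exists w.h.p. (Lemma C.1). Let $t^*$ be any minimizer over $\{0,1,\dots,\infty\}$. Let $R_t^\circ$ be the corresponding expected risk of single-pass SGD on $t$ fresh samples.

**Assumption 3.2** (power law). For some $r>0$, $j^{1+r}\lambda_j\to1$. We then write
$$\alpha=1+r,\qquad \beta=1/\alpha,\qquad c_\beta=\frac{\pi\beta}{\sin\pi\beta},\qquad M_c=2^{1-\beta}-1.$$

## 4 Main Results

The first theorem gives the cost and the benefit of memorization for an arbitrary spectrum.

**Theorem 4.1 (Risk decomposition).**
$$\sup_{0\le t\le\infty}\big|R_t-R_t^\circ-\sigma^2(V_t-MD_t)\big|\to0.$$

Since $R_t^\circ\to M\sigma^2$, the risk first settles on a plateau of height $M\sigma^2$. Memorization then costs $\sigma^2V_t$ and saves $M\sigma^2D_t$.

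**Corollary 4.2 (All spectra).** Suppose $M>1$ and $\lambda_1\omega^2\ge M\sigma^2$. There is $c>0$, depending only on $M$, such that w.h.p. $R_{t^*}\le(M-c)\sigma^2$ and $D_{t^*}\ge c$.

For power laws we can compute the whole curve. Let $Y$ be the unbounded positive random variable, constructed in Appendix D, with
$$\mathbb EY^q=c_\beta^{\alpha q}\,\frac{\Gamma(2-\alpha q)}{\Gamma(2-rq)},\qquad q<2\beta. \tag{1}$$
Define $\varphi(s)=\mathbb E\min\{(sY)^\beta,1\}$ and $F(s)=\mathbb EF_0(sY)$, where
$$F_0(s)=\begin{cases}M+(M_c-M)(2s)^\beta,&0\le s\le\frac12,\\ 2s^\beta-2(1-r)s-r,&\frac12\le s\le1,\\ r,&s\ge1.\end{cases}$$
Also set
$$c_1=\beta\Gamma(1-\beta)2^{\beta-1}(1+M)\Big(\omega^2-\frac{\eta(1+M)\sigma^2}{2}\Big),\qquad c_2=\Gamma(1-\beta)2^\beta\sigma^2(M_c-M).$$
A *plateau window* is a range $T_n\le t\le\varepsilon_nn^\alpha$ with deterministic $T_n\to\infty$ and $\varepsilon_n\to0$.

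**Theorem 4.3 (Risk curve).** Suppose Assumption 3.2 holds, and write $\tau=\eta t$.

(i) There is a random variable $P_\infty\to M\sigma^2$, not depending on $t$, such that uniformly on every plateau window,
$$R_t=P_\infty+c_1\tau^{\beta-1}+c_2\frac{\tau^\beta}{n}+o_P(1)\Big(\tau^{\beta-1}+\frac{\tau^\beta}{n}\Big).$$

(ii) For every $\varepsilon>0$, uniformly over $\varepsilon n^\alpha\le t\le\infty$,
$$R_t=\sigma^2F(\tau/n^\alpha)+o_P(1),\qquad D_t=\varphi(2\tau/n^\alpha)+o_P(1).$$

The coefficient $c_2$ of the usual variance term changes sign at $M_c$. Our main theorem shows that this local change of sign is also the global threshold.

**Theorem 4.4 (Phase transition).** Suppose Assumption 3.2 holds and $\lambda_1\omega^2\ge\min\{M,r\}\sigma^2$.

(a) If $M<M_c$, then
$$\frac{\eta t^*}{n}\to\frac{r(1+M)\big(2\omega^2-\eta(1+M)\sigma^2\big)}{4(1+r)(M_c-M)\sigma^2}>0.$$

(b) If $M=M_c$, then $t^*/n\to\infty$ and $t^*/n^{1+r}\to0$. In both (a) and (b), $D_{t^*}\to0$ and $R_{t^*}\to M\sigma^2$.

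(c) If $M>M_c$, the minimizers of $F$ form a compact subset of $(0,\infty)$, and the distance from $\eta t^*/n^{1+r}$ to this set tends to zero. Consequently $D_{t^*}$ is bounded away from $0$ and $1$ w.h.p. Moreover,
$$R_{t^*}\to\sigma^2\min F,\qquad M_c<\min F<\min\{M,r\}.$$

In (c), optimally stopped SGD beats the interpolator, whose risk tends to $r\sigma^2$. It also beats single-pass SGD at the same stepsize with any amount of fresh data (Lemma 5.2). Since $M_c\to1$ as $r\to\infty$, part (a) shows that the threshold in Corollary 4.2 is sharp.

**An Example.** Take $\lambda_j=j^{-2}$ and $\omega=\sigma=1$, the infinite-dimensional version of Figure 1(b) of Zou et al. (2022). The signal condition holds at every stable stepsize, and $\gamma=(1-\pi\sqrt\eta\cot\pi\sqrt\eta)/4$. The transition occurs at $\eta\approx0.284$, while stability is lost only at $\eta\approx0.611$. The limit of $\eta t^*/n$ is about $0.60$ for small $\eta$ and about $1.52$ at their stepsize $0.2$.

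**Comparison with Existing Results.** At $\tau\asymp n$, the terms that determine $t^*$ have size $n^{-r/(1+r)}$ and lie on a plateau of constant height. Bounds that are tight up to constants cannot locate $t^*$ there, and neither can a first-order limit. The transition also need not be close to instability. The critical stepsize satisfies $\eta\operatorname{tr}H\le2\gamma\le2r\log2$, so for small $r$ it lies inside any range $\eta\le c/\operatorname{tr}H$.

## 5 Overview of the Proof Technique

We use the empirical operator method of Zou et al. (2022). On symmetric Hilbert–Schmidt matrices, define
$$\mathcal TJ=\frac1n\sum_i(I-\eta x_ix_i^\top)J(I-\eta x_ix_i^\top).$$
This operator is self-adjoint and preserves positive semidefiniteness. Define nonnegative vectors in $\mathbb R^n$ by
$$(\kappa_k)_i=\eta^2x_i^\top(\mathcal T^kH)x_i,\qquad (\delta_t)_i=\big[I-(I-\eta A/n)^{2t}\big]_{ii}.$$
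The first measures the risk caused, $k$ steps later, by a unit residual on sample $i$. The second measures how far that sample has been memorized. Finally, let
$$P_t=\omega^2\operatorname{tr}(\mathcal T^tH)+\sigma^2\sum_{k<t}\langle\kappa_k,\mathbf 1\rangle_n,\qquad \kappa=\sum_{k\ge0}\kappa_k.$$
Here $P_t$ is the risk SGD would have if the label noise were redrawn at each step.

### 5.1 Risk Decomposition: Proof of Theorem 4.1

**Lemma 5.1.** If $\eta\|\Sigma\|_2\le1$, then
$$R_t=P_t+\sigma^2\Big(V_t-\sum_{k<t}\langle\kappa_k,\delta_{t-1-k}\rangle_n-e_t\Big),\qquad 0\le e_t\le\frac{\langle\kappa,\mathbf 1\rangle_n}{n}.$$

*Proof.* The error is linear in $(w^*,\xi)$, and the cross term has mean zero. The signal contributes $\omega^2\operatorname{tr}(\mathcal T^tH)$.

For the noise, set $w^*=0$. GD contributes $\sigma^2V_t$. Let $\rho_t=X\hat w_t-\xi=-(I-\eta A/n)^t\xi$ and $g_t=X^\top\rho_t/n$. Then
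$$w_{t+1}-\hat w_{t+1}=(I-\eta x_{i_t}x_{i_t}^\top)(w_t-\hat w_t)-\eta(\rho_{t,i_t}x_{i_t}-g_t).$$
Given the data, $w_t-\hat w_t$ is centered and independent of $i_t$. Its second moment $C_t$, averaged also over $\xi$, therefore satisfies
$$C_{t+1}=\mathcal TC_t+\frac{\eta^2\sigma^2}{n}\Big(\sum_i(1-\delta_{t,i})x_ix_i^\top-\Sigma G^{2t}\Big).$$
Unroll the recursion, pair with $H$, and use $0\preceq\Sigma G^{2t}\preceq\Sigma$. ∎

The next three lemmas are proved in Appendices B and C.

**Lemma 5.2.** We have $R_t^\circ\to M\sigma^2$ and $R_t^\circ\ge\min\{M\sigma^2,\lambda_1\omega^2\}$. If $\lambda_1\omega^2\ge M\sigma^2$, then $R_t^\circ>M\sigma^2$ for finite $t$, and $2\omega^2>\eta(1+M)\sigma^2$. Under Assumption 3.2,
$$R_t^\circ=M\sigma^2+(c_1+o(1))\tau^{\beta-1}\qquad(t\to\infty).$$

**Lemma 5.3.** We have $\|\kappa\|_n=O_P(1)$, $\langle\kappa,\mathbf 1\rangle_n\to M$ and $\sup_t|P_t-R_t^\circ|\to0$. Under Assumption 3.2,
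$$\sup_t\frac{|(P_t-P_\infty)-(R_t^\circ-M\sigma^2)|}{(1+t)^{\beta-1}+n^{\beta-1}}\to0.$$

**Lemma 5.4.** If $T_n\to\infty$, then uniformly over $t\ge T_n$,
$$\sum_{k<t}\langle\kappa_k,\delta_{t-1-k}\rangle_n=(M+o_P(1))D_t.$$

Lemmas 5.1, 5.3 and 5.4 prove Theorem 4.1 for $t\ge\sqrt n$. For smaller $t$, we have $\delta_{t,i}\le2\eta\|x_i\|^2/\sqrt n$, so both $D_t$ and the convolution are $O_P(n^{-1/2})$. This completes the proof. ∎

### 5.2 The Risk Curve: Proof of Theorem 4.3

Define $\psi(s)=\mathbb E\psi_0(sY)$, where $\psi_0(s)=s^\beta-(1-r)s$ for $s\le1$ and $\psi_0(s)=r$ for $s\ge1$. Appendix D proves the following.

**Lemma 5.5.** Under Assumption 3.2, uniformly on every plateau window,
$$\frac{nD_t}{\tau^\beta}\to2^\beta\Gamma(1-\beta),\qquad \frac{nV_t}{\tau^\beta}\to(2-2^\beta)\Gamma(1-\beta).$$
Uniformly over $\varepsilon n^\alpha\le t\le\infty$, with $s=\tau/n^\alpha$,
$$D_t=\varphi(2s)+o_P(1),\qquad V_t=2\psi(s)-\psi(2s)+o_P(1).$$

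For (i), substitute Lemmas 5.2–5.5 into Lemma 5.1 and use $n^{\beta-1}\le\tau^{\beta-1}+\tau^\beta/n$. For (ii), combine Theorem 4.1 and Lemma 5.5 with the identity
$$F_0(s)=2\psi_0(s)-\psi_0(2s)+M\big(1-\min\{(2s)^\beta,1\}\big).\qquad∎$$

### 5.3 Locating the Minimum: Proof of Theorem 4.4

The function $F_0$ is continuous. On $[0,\frac12]$ it moves monotonically from $M$ to $M_c$. On $[\frac12,1]$ its derivative is at least $2\beta-2(1-r)=2r^2/\alpha>0$, so it increases strictly from $M_c$ to $r$. In particular $M_c<r$. The mixture $F$ is continuous on $[0,\infty]$, with $F(0)=M$ and $F(\infty)=r$.

**The case $M>M_c$.** Since $Y$ has a density, $F>M_c$ everywhere. Dominated convergence gives
$$s^{-\beta}(F(s)-M)\to2^\beta(M_c-M)\mathbb EY^\beta<0\qquad(s\downarrow0),$$
so $\min F<M$. Next,
$$\int_0^\infty s^{k-1}(F(s)-r)\,ds=\mathbb EY^{-k}\int_0^1s^{k-1}(F_0(s)-r)\,ds.$$
In the last integral, $[0,\frac12]$ contributes $O(2^{-k})$, while $[\frac12,1]$ contributes at most $-c(0.6)^k$ for some $c>0$. It is negative for large $k$, so $\min F<r$. The minimizers thus form a compact subset of $(0,\infty)$.

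For $t\le\varepsilon n^\alpha$, Theorem 4.1, Lemma 5.2 and the monotonicity of $D_t$ give
$$R_t\ge\sigma^2\big(\min\{M,r\}-M\varphi(2\eta\varepsilon)\big)-o_P(1).$$
For small $\varepsilon$ the constant on the right exceeds $\sigma^2\min F$. Part (c) now follows from the uniform convergence in Theorem 4.3(ii).

**The case $M\le M_c$.** Now $F_0$ is nondecreasing and exceeds $M$ on $(\frac12,\infty)$. As $Y$ is unbounded, $F$ is nondecreasing and $F(s)>M$ for all $s>0$. Since $M<r$, we have $\lambda_1\omega^2\ge M\sigma^2$. Lemma 5.2 gives $c_1>0$ and $R_t^\circ>M\sigma^2$.

At $t=n$ the risk tends to $M\sigma^2$. Hence, for each fixed $T$ and $\varepsilon$, w.h.p. no time $t\le T$ or $t\ge\varepsilon n^\alpha$ is optimal. By a diagonal argument, $t^*$ lies w.h.p. in a plateau window, which we may take to contain all times of order $n$. On that window, with $y=\tau/n$,
$$n^{1-\beta}(R_t-P_\infty)=c_1y^{\beta-1}+c_2y^\beta+o_P(1)(y^{\beta-1}+y^\beta).$$

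If $c_2>0$, the error is uniformly small relative to the main term. The main term diverges at $0$ and $\infty$ and has the unique minimizer $c_1(1-\beta)/(c_2\beta)$. This is the limit in (a).

If $c_2=0$, the right side is at least $(c_1-o_P(1))K^{\beta-1}$ for $y\le K$. This exceeds its value at $y\approx2K$, for each fixed $K$, which proves (b).

In both cases $R_{t^*}\to M\sigma^2$ and $D_{t^*}\to0$, because $t^*$ lies in a plateau window. ∎

## 6 Conclusion and Discussion

The best stopping time of multi-pass SGD can differ from that of GD by a power of $n$. Under a power law, this happens as soon as the stationary loss exceeds $2^{r/(1+r)}$ times the Bayes loss. The result concerns the last iterate at a given stepsize. It does not recommend large stepsizes, and GD still has the smaller risk.

Two questions remain open here.

**The critical point.** At $M=M_c$ we prove only $n\ll t^*\ll n^{1+r}$. Finding the exponent requires a further term in Theorem 4.3(i).

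**Other designs.** Lemma 5.4 uses the rotation invariance of Gaussian data. It would be useful to know whether $M_c$ is the same for non-Gaussian features, with $M$ defined through their stationary risk.

## Appendix A. Gaussian Tools

Let $d(z)=\operatorname{tr}H(H+z)^{-1}$. As $z\downarrow0$, we have $d(z)\to\infty$ and $zd(z)\to0$. Under Assumption 3.2, $d(z)\sim c_\beta z^{-\beta}$. Chebyshev's inequality gives $\|\Sigma-H\|_F=O_P(n^{-1/2})$. We work on the event $\eta\|\Sigma\|_2\le3/4$, and denote the nonzero eigenpairs of $\Sigma$ by $(\mu_j,v_j)_{j\le n}$, in decreasing order.

**Fact A.1** (Koltchinskii and Lounici, 2017). Let a centered Gaussian vector have covariance $C$, with $\|C\|_2\le1$ and $\operatorname{tr}C+\log n\le n$. With probability at least $1-1/n$, its sample covariance is within $C_0\sqrt{(\operatorname{tr}C+\log n)/n}$ of $C$ in operator norm, where $C_0$ is absolute.

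Applied to $(H+z)^{-1/2}x$ when $d(z)+\log n\le n$, this gives w.h.p.
$$\pm(\Sigma-H)\preceq C_0\sqrt{\frac{d(z)+\log n}{n}}\,(H+z')\qquad\text{for all }z'\ge z. \tag{2}$$

**Fact A.2.** $\sup_{z>0}\big|\operatorname{tr}\Sigma(H+z)^{-1}/d(z)-1\big|=O_P(n^{-1/2})$.

*Proof.* The variables $\Sigma_{jj}/\lambda_j-1$ are i.i.d. and centered, with variance $2/n$. By Doob's inequality for reverse martingales, the supremum of the absolute values of their running averages is $O_P(n^{-1/2})$. Sum by parts against the decreasing weights $\lambda_j/(\lambda_j+z)$. ∎

**Fact A.3.** Let $B\succeq0$ be a function of $\Sigma$, and let $b_i=x_i^\top Bx_i$. Then $\langle b,\mathbf 1\rangle_n=\operatorname{tr}\Sigma B$, and
$$\mathbb E\big[\|b-(\operatorname{tr}\Sigma B)\mathbf 1\|_n^2\mid\Sigma\big]\le2\operatorname{tr}\big((\Sigma B)^2\big)\le2(\operatorname{tr}\Sigma B)^2.$$

*Proof.* As in Zou et al. (2022), we use that left rotations preserve the law of $X$ and fix $\Sigma$. Given $\Sigma$, each $x_i$ therefore has the law of $\sqrt n\,\Sigma^{1/2}u$, with $u$ uniform on the unit sphere of the range of $\Sigma$. Apply $\mathbb E(u^\top Wu)^2=((\operatorname{tr}W)^2+2\operatorname{tr}W^2)/(n(n+2))$. ∎

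## Appendix B. Single-Pass SGD

Bars denote population operators. Thus $\bar{\mathcal T}=I-\bar{\mathcal L}+\eta^2\bar{\mathcal M}$, where
$$\bar{\mathcal L}J=\eta(HJ+JH),\qquad \bar{\mathcal M}J=2HJH+\langle H,J\rangle H.$$
Put $a_j=2\eta\lambda_j(1-\eta\lambda_j)\in[2\eta\lambda_j/3,\,1/2]$ and $\kappa_t^\circ=\eta^2\langle H,\bar{\mathcal T}^tH\rangle$.

**Lemma B.1.** There is $\theta<1$ with $\eta^2\bar{\mathcal M}\le\theta\bar{\mathcal L}$ as quadratic forms. The operator $\bar{\mathcal T}$ is a contraction, and $\sum_t\kappa_t^\circ=M$. Under Assumption 3.2, for diagonal $J$ with $\pm J\preceq H$,
$$\kappa_t^\circ\lesssim(1+t)^{\beta-2},\qquad \|\bar{\mathcal T}^tJ\|_F\lesssim(1+t)^{\beta/2-1},\qquad \|\bar{\mathcal T}^tJ\|_2\lesssim(1+t)^{-1}. \tag{3}$$

*Proof.* Since $\eta^2\sum_j\lambda_j^2/a_j=\gamma$, Cauchy–Schwarz gives
$$\langle J,(I-\bar{\mathcal T})J\rangle=\sum_{j,k}\big(\eta\lambda_j+\eta\lambda_k-2\eta^2\lambda_j\lambda_k\big)J_{jk}^2-\eta^2\langle H,J\rangle^2\ge(1-\gamma)\sum_ja_jJ_{jj}^2\ge0.$$
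Applying this at a slightly larger stable stepsize $\eta'$ gives $\theta=\eta/\eta'$. Also $0\le I-\bar{\mathcal T}\le\bar{\mathcal L}\le4/3$.

The matrix $\bar{\mathcal T}^tH$ is diagonal, with
$$(\bar{\mathcal T}^tH)_{jj}=\lambda_j(1-a_j)^t+\sum_{s<t}\kappa_s^\circ\lambda_j(1-a_j)^{t-1-s}. \tag{4}$$
Hence
$$\sum_t\kappa_t^\circ(1+z)^{-t-1}=\frac{g(z)}{1-g(z)},\qquad g(z)=\eta^2\sum_j\frac{\lambda_j^2}{z+a_j}.$$
Letting $z\downarrow0$ gives $\sum_t\kappa^\circ_t=M$.

Under Assumption 3.2, differentiating gives $\sum_t(t+1)\kappa_t^\circ(1+z)^{-t-2}\lesssim z^{-\beta}$. On diagonal matrices $\bar{\mathcal T}$ has spectrum in $[0,1]$, so $\kappa_t^\circ$ is nonincreasing. Taking $z=1/(1+t)$ proves the first bound in (3).

By positivity, it suffices to prove the other two for $J=H$. They follow from $\|\bar{\mathcal T}^tH\|_F^2=\kappa_{2t}^\circ/\eta^2$, and from (4) with $\lambda_j(1-a_j)^t\lesssim(1+t)^{-1}$. ∎

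*Proof of Lemma 5.2.* The error covariance obeys $E_{t+1}=\bar{\mathcal T}E_t+\eta^2\sigma^2H$, with $E_0=\omega^2I$. It has the fixed point $\sigma^2C$, where
$$C=\operatorname{diag}\Big(\frac{\eta(1+M)}{2(1-\eta\lambda_j)}\Big),\qquad \langle H,C\rangle=M,\qquad \|C\|_2<\frac{M}{\lambda_1}.$$
Let $\vartheta=\min\{1,\lambda_1\omega^2/(M\sigma^2)\}$. The inequality $E_t\succeq\vartheta\sigma^2C$ holds at $t=0$ and is preserved by the recursion. This proves the lower bound.

By (4),
$$R_t^\circ-M\sigma^2=h_t+\sum_{s<t}\kappa_s^\circ h_{t-1-s},\qquad h_t=\sum_j\lambda_j(1-a_j)^t(\omega^2-\sigma^2C_{jj}).$$
This tends to zero. If $\lambda_1\omega^2\ge M\sigma^2$, then $\omega^2>\sigma^2\|C\|_2$, which gives both strict inequalities.

Under Assumption 3.2, comparison with $\int_0^\infty y^{-\alpha}e^{-2\tau y^{-\alpha}}dy=\beta\Gamma(1-\beta)(2\tau)^{\beta-1}$ yields $\tau^{1-\beta}h_t\to c_1/(1+M)$. In the convolution, the terms with $s>t/2$ total $O(t^{2\beta-2})=o(t^{\beta-1})$. Dominated convergence on $s\le t/2$ gives the factor $1+M$. ∎

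## Appendix C. The Fluctuation Error

### C.1 Stability at All Times

Define $\mathcal LJ=\eta(\Sigma J+J\Sigma)$ and $\mathcal SJ=(\eta x_i^\top Jx_i)_{i\le n}$. Then $\mathcal S^*f=\frac\eta n\sum_if_ix_ix_i^\top$ and $\mathcal T=I-\mathcal L+\mathcal S^*\mathcal S$. Chebyshev's inequality gives, in operator norm,
$$\|\mathcal L-\bar{\mathcal L}\|+\|\mathcal S^*\mathcal S-\eta^2\bar{\mathcal M}\|=O_P(n^{-1/2}). \tag{5}$$

**Lemma C.1.** With high probability, $\frac{1-\theta}{2}\mathcal L\le I-\mathcal T\le\frac32$, and $R_t$ converges as $t\to\infty$. Also $\|\kappa\|_n=O_P(1)$. If $z=z_n$ satisfies $z\log n\to0$ and $d(z)=o(n)$, then
$$\Big\|\sum_{k\ge1/z}\kappa_k\Big\|_n=O_P\big(zd(z)+z\log n\big).$$

*Proof.* The finite-dimensional space $\{J:J=\Pi J\Pi\}$ reduces $\mathcal L$ and $\mathcal T$, and $\mathcal S$ vanishes on its orthogonal complement. We work on this space, where $\mathcal L$ is invertible. For $z\ge0$, put
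$$K_z=\mathcal S(z+\mathcal L)^{-1}\mathcal S^*,\qquad b_z=\mathcal S(z+\mathcal L)^{-1}(\Pi H\Pi).$$
We have $(z+\mathcal L)^{-1}J=\int_0^\infty e^{-zs}e^{-\eta s\Sigma}Je^{-\eta s\Sigma}ds$. So both $\mathcal L^{-1}$ and $\mathcal L^{-1}-(z+\mathcal L)^{-1}$ preserve positive semidefiniteness.

It follows that $K_0-K_z$ is a symmetric matrix with nonnegative entries. Its $i$th row sum is
$$\tfrac\eta2\,x_i^\top z(z+2\eta\Sigma)^{-1}x_i\lesssim x_i^\top z(z+H)^{-1}x_i,$$
where we used (2). The last Gaussian quadratic form has mean $zd(z)$ and weights at most $z$. A Chernoff bound and a union bound give
$$\|K_0-K_z\|=O_P\big(zd(z)+z\log n\big). \tag{6}$$

First take $z=n^{-1/5}$. By (5) and Lemma B.1, w.h.p. $\mathcal S^*\mathcal S\le\theta(z+\mathcal L)$, that is, $\|K_z\|\le\theta$. By (6), w.h.p. $\|K_0\|\le(1+\theta)/2$. This gives the lower bound on $I-\mathcal T$, and the upper bound follows from $\mathcal L\le3/2$. On our finite-dimensional space $\mathcal T$ therefore has spectral radius below one, so $R_t$ converges.

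Now take any $z$ as in the statement, or $z=0$. The resolvent identity gives
$$q_z:=\sum_k(1+z)^{-k-1}\kappa_k=\eta(I-K_z)^{-1}b_z.$$
The vectors $b_0$ and $b_0-b_z$ have the form in Fact A.3. Their averages are, respectively,
$$\tfrac12\operatorname{tr}(\Pi H)\qquad\text{and}\qquad\tfrac12\operatorname{tr}\big(\Pi H\Pi\,z(z+2\eta\Sigma)^{-1}\big)\lesssim zd(z).$$
Thus $\|\kappa\|_n=\|q_0\|_n=O_P(1)$ and $\|b_0-b_z\|_n=O_P(zd(z))$. Finally,
$$(I-K_0)(q_0-q_z)=\eta(b_0-b_z)+(K_0-K_z)q_z.$$
Conclude from (6) and the entrywise inequalities $0\le q_z\le q_0$ and $\sum_{k\ge1/z}\kappa_k\le2(q_0-q_z)$. ∎

### C.2 Proof of Lemma 5.3

Let $f(x)=\sigma^2+\omega^2(\|x\|^2-2/\eta)$ and $Q=\frac{\eta^2}{n}\sum_if(x_i)x_ix_i^\top$. Its mean $\bar Q$ is diagonal, with $|\bar Q_{jj}|\lesssim\lambda_j$. Taking the trace in the definition of $\mathcal T$ gives
$$P_{t+1}-P_t=\langle\mathcal T^tH,Q\rangle=\big\langle\kappa_t,(f(x_i))_i\big\rangle_n,\qquad R_{t+1}^\circ-R_t^\circ=\langle\bar{\mathcal T}^tH,\bar Q\rangle. \tag{7}$$

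**First order.** Both operators are contractions w.h.p., so (5) gives $\|\mathcal T^t-\bar{\mathcal T}^t\|\le t\,O_P(n^{-1/2})$. Also $\|Q-\bar Q\|_F=O_P(n^{-1/2})$. The differences of the increments in (7) over $t<n^{1/5}$ therefore total $o_P(1)$ in absolute value. By Lemmas C.1 and 5.2, both sequences vary by $o_P(1)$ after that time. As $P_0=R_0^\circ$, we get $\sup_t|P_t-R_t^\circ|\to0$.

The same argument with $\eta^2\Sigma$ in place of $Q$, together with Lemma B.1, gives
$$\langle\kappa_k,\mathbf 1\rangle_n\to\kappa_k^\circ\ \text{ for fixed }k,\qquad \langle\kappa,\mathbf 1\rangle_n\to M. \tag{8}$$

**Second order.** We compare the increments up to a time slightly beyond $n$. Choose $1-\beta<p<\min\{1,2-2\beta\}$. Then choose $N=\lceil n^{1+\epsilon}\rceil$, with $\epsilon>0$ so small that
$$(1+\epsilon)\beta<1,\qquad(1+\epsilon)(2-\beta-p)<1.$$
Define $\|J\|_*^2=\sum_{j,k}(\lambda_j\lambda_k)^{-p/2}J_{jk}^2$. Since $\sum_j\lambda_j^{1-p/2}<\infty$, the variable $\|xx^\top\|_*=x^\top H^{-p/2}x$ has all moments. Hence $\|Q-\bar Q\|_*=O_P(n^{-1/2})$.

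For every diagonal $J$, we have $\|(\mathcal T-\bar{\mathcal T})J\|_*\le\Delta_n\|J\|_2$, where
$$\Delta_n=2\eta\|\Sigma-H\|_*+\eta^2\sum_j\Big\|\frac1n\sum_ix_{ij}^2x_ix_i^\top-\mathbb E\,x_{1j}^2x_1x_1^\top\Big\|_*.$$
The $j$th summand has mean $O(\lambda_jn^{-1/2})$, so $\Delta_n=O_P(n^{-1/2})$.

Since $d(1/(N+1))=o(n)$, (2) gives w.h.p. $z+\mathcal L\gtrsim z+\bar{\mathcal L}$ for all $z\ge1/(N+1)$. The spectrum of $\mathcal T$ lies in $[-\frac12,1]$. For $s\le N$ and $z=1/(1+s)$, the spectral theorem and Lemma C.1 now give
$$\|\mathcal T^sJ\|_F^2\lesssim z\langle J,(z+I-\mathcal T)^{-1}J\rangle\lesssim z\langle J,(z+\bar{\mathcal L})^{-1}J\rangle\lesssim z^p\|J\|_*^2.$$
The last step uses $z/(z+a)\le(z/a)^p$.

Insert this bound and (3) into $\mathcal T^t-\bar{\mathcal T}^t=\sum_{s<t}\mathcal T^{t-1-s}(\mathcal T-\bar{\mathcal T})\bar{\mathcal T}^s$. Uniformly for $t\le N$,
$$\|\mathcal T^tH-\bar{\mathcal T}^tH\|_F+\|\mathcal T^tQ-\bar{\mathcal T}^t\bar Q\|_F\le O_P(n^{-1/2})\frac{\log(2+t)}{(1+t)^{p/2}}=o_P(1)(1+t)^{\beta/2-1}.$$
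Write $\langle\mathcal T^tH,Q\rangle=\langle\mathcal T^{\lfloor t/2\rfloor}H,\mathcal T^{\lceil t/2\rceil}Q\rangle$ and use (3) again. The two increments in (7) differ by $o_P(1)(1+t)^{\beta-2}$, uniformly for $t\le N$.

Finally, Lemma C.1 with $z=1/N$ and Lemma 5.2 give
$$\sup_{t\ge N}\big(|P_t-P_\infty|+|R_t^\circ-M\sigma^2|\big)=O_P(N^{\beta-1})=o_P(n^{\beta-1}).$$
Summing the increments from $t$ to $N$ completes the proof. ∎

### C.3 Proof of Lemma 5.4

Extend $\delta_t$ and $D_t$ to real $t\ge0$. Fact A.3 with $B=\Sigma^\dagger(I-G^{2t})/n$ gives
$$\mathbb E\big[\|\delta_t/D_t-\mathbf 1\|_n^2\mid\Sigma\big]\le\frac{2}{nD_t}.$$
Put $t_0=T_n/2$. Since $\mu_j\to\lambda_j>0$ for every fixed $j$, we have $nD_{t_0}\to\infty$.

Fix $\epsilon>0$. Choose a finite grid, depending only on $\Sigma$ and ending at $\infty$, with $D_{t_m}=\min\{1,(1+\epsilon)^mD_{t_0}\}$. The conditional second moments on this grid sum to $O(1/(\epsilon nD_{t_0}))\to0$. Between grid points, each coordinate of $\delta_t$ is monotone and $D_t$ changes by a factor of at most $1+\epsilon$. As $\epsilon$ is arbitrary,
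$$\sup_{t\ge t_0}\|\delta_t/D_t-\mathbf 1\|_n\to0.$$

For fixed $L$, monotonicity gives
$$\Big\langle\sum_{k<L}\kappa_k,\delta_{t-L}\Big\rangle_n\le\sum_{k<t}\langle\kappa_k,\delta_{t-1-k}\rangle_n\le\langle\kappa,\delta_t\rangle_n,$$
and concavity gives $D_{t-L}\ge(1-L/t)D_t$. Divide by $D_t$, and use Cauchy–Schwarz with $\|\kappa\|_n=O_P(1)$ and (8). The outer terms converge uniformly to $\sum_{k<L}\kappa_k^\circ$ and $M$. Let $L\to\infty$. ∎

## Appendix D. Gradient Descent: Proof of Lemma 5.5

**From resolvents to trajectories.** For scales $L,Z>0$, write $\mathbf e_x$ for the unit mass at $x$ and define
$$m^\Sigma=\frac LZ\sum_j\mu_j\mathbf e_{L\mu_j},\qquad m^H=\frac LZ\Big(\sum_j(v_j^\top Hv_j)\mathbf e_{L\mu_j}+\operatorname{tr}\big(H(I-\Pi)\big)\mathbf e_0\Big).$$
For $B\in\{\Sigma,H\}$, the transform $\int(x+\zeta)^{-1}dm^B$ equals $Z^{-1}\operatorname{tr}B(\Sigma+\zeta/L)^{-1}$.

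Suppose these transforms converge, for rational $\zeta>0$, to limits that vanish as $\zeta\to\infty$. The functions $(1+x)/(\zeta+x)$ have dense span in $C[0,\infty]$. So the measures $m^B/(1+x)$ converge weakly on $[0,\infty]$, with no limiting mass at $\infty$. If $\tau/L\to s\in(0,\infty)$ and $t\to\infty$, it follows that
$$\frac{nD_t}{Z}\to\int\frac{1-e^{-2sx}}{x}\,dm^\Sigma_{\lim},\qquad \frac{nV_t}{Z}\to\int\frac{(1-e^{-sx})^2}{x}\,dm^H_{\lim}. \tag{9}$$
Here the discrete filters were replaced using $0\le e^{-y}-(1-y/t)^t\le y^2e^{-y}/t$ for $0\le y\le t$. This deterministic argument applies to convergence in probability by passing to almost surely convergent subsequences.

**The plateau.** Put $z_0=\varepsilon_n^{-1/2}n^{-\alpha}$, so that $d(z_0)=o(n)$. By (2) and Fact A.2, both $\operatorname{tr}H(\Sigma+z)^{-1}$ and $\operatorname{tr}\Sigma(\Sigma+z)^{-1}$ equal $(1+o_P(1))d(z)$, uniformly in $z\ge z_0$.

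Take $L=\tau$ and $Z=\tau^\beta$. Along any sequence of times in the window, including data-dependent ones, both transforms tend to $c_\beta\zeta^{-\beta}$. This is the transform of $\beta x^{-\beta}dx$. Since $\int_0^\infty(1-e^{-ax})\beta x^{-\beta-1}dx=\Gamma(1-\beta)a^\beta$, (9) proves the first assertion.

**Resolvents at scale $n^{-\alpha}$.** This step is the standard leave-one-out argument for sample covariance matrices. Take $L=n^\alpha$, $Z=n$ and $z=\zeta n^{-\alpha}$, and put
$$u_n=\tfrac zn\operatorname{tr}(A/n+z)^{-1}=1-\tfrac1n\operatorname{tr}\Sigma(\Sigma+z)^{-1}.$$
Write $A=\sum_j\lambda_jg_jg_j^\top$ with independent $g_j\sim\mathcal N(0,I_n)$. Let $A_{-j}$ omit the $j$th term, and let $u_{n,j}=\frac zng_j^\top(A_{-j}/n+z)^{-1}g_j$. The Gaussian variance formula and rank-one interlacing give $\mathbb E|u_{n,j}-u_n|\le\sqrt{2/n}+1/n$. By Sherman–Morrison,
$$1-u_n=\frac1n\sum_j\frac{\lambda_ju_{n,j}}{z+\lambda_ju_{n,j}}.$$
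Replacing $u_{n,j}$ by $u_n$ costs at most $\epsilon$ on $j\le\epsilon n$. On the remaining terms it costs $O(n^{-1/2})(nz)^{-1}\sum_{j>\epsilon n}\lambda_j=o(1)$ in expectation. Hence $1-u_n=c_\beta(u_n/\zeta)^\beta+o_P(1)$, and $u_n$ converges to the unique $u\in(0,1)$ with
$$\zeta=c_\beta^\alpha\,u(1-u)^{-\alpha}. \tag{10}$$

Next let $\Sigma_{-i}=\Sigma-x_ix_i^\top/n$ and $\ell_i=x_i^\top(\Sigma_{-i}+z)^{-1}x_i/n$. Then $1-u_n=\frac1n\sum_i\ell_i/(1+\ell_i)$. Apply (2) to $n-1$ samples at the level $Kn^{-\alpha}$, with $K\ge\zeta$ large. W.h.p.,
$$\Sigma_{-1}+z\succeq\frac\zeta K(\Sigma_{-1}+Kn^{-\alpha})\succeq\frac{\zeta}{4K}(H+Kn^{-\alpha}).$$
So $H^{1/2}(\Sigma_{-1}+z)^{-1}H^{1/2}$ has norm $O(1)$ and trace $O(n)$. The variance formula and a rank-one update give $\ell_1=\frac1n\operatorname{tr}H(\Sigma+z)^{-1}+o_P(1)$. By exchangeability and boundedness of $\ell/(1+\ell)$, we conclude that $\frac1n\operatorname{tr}H(\Sigma+z)^{-1}\to1/u-1$.

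Thus $m^\Sigma_{\lim}$ has transform $1-u$ and no atom at zero. The measure $m^H_{\lim}$ has an atom of mass $c_\beta^\alpha$ at zero, which does not contribute to (9). Its restriction to $(0,\infty)$ has transform $c_\beta^\alpha((1-u)^{-r}-1)/\zeta$.

**The mixture representation.** Equation (10) describes a positive free stable law. Its Mellin transform is known (Hasebe and Kuznetsov, 2014), and factorizations of the kind below are common in that literature (Hasebe et al., 2020). What we need is that one mixing variable serves for both $D_t$ and $V_t$.

For a measure $m$ on $(0,\infty)$ and $0<q<1$, Tonelli's theorem gives
$$\int_0^\infty s^{-q-1}\int\frac{1-e^{-sx}}{x}\,dm\,ds=\frac1{\Gamma(1+q)}\int_0^\infty\zeta^{q-1}\int\frac{dm}{x+\zeta}\,d\zeta. \tag{11}$$
Let $0<q<\beta$, and let $\zeta(u)$ be given by (10). For our two measures, the integral on the right equals, respectively,
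$$\frac1q\int_0^1\zeta(u)^q\,du\qquad\text{and}\qquad\frac{rc_\beta^\alpha}{1-q}\int_0^1\zeta(u)^{q-1}(1-u)^{-\alpha}du.$$
These are Beta integrals. By (1), the two values of (11) are
$$\frac{\mathbb EY^q}{q(1-\alpha q)}\qquad\text{and}\qquad\frac{r(1-rq)\,\mathbb EY^q}{q(1-q)(1-\alpha q)}.$$
Direct integration gives
$$\int_0^\infty\frac{\min\{s^\beta,1\}}{s^{q+1}}ds=\frac1{q(1-\alpha q)},\qquad \int_0^\infty\frac{\psi_0(s)}{s^{q+1}}ds=\frac{r(1-rq)}{q(1-q)(1-\alpha q)}.$$
By uniqueness of Mellin transforms, $\int_{(0,\infty)}(1-e^{-sx})x^{-1}dm^B_{\lim}$ equals $\varphi(s)$ for $B=\Sigma$ and $\psi(s)$ for $B=H$. Now (9) gives the claimed limits for each fixed $s$.

**Uniformity.** The least singular value of an $n\times4n$ standard Gaussian matrix is at least $\sqrt n/2$ w.h.p. (Davidson and Szarek, 2001). Hence $\mu_n\ge\lambda_{4n}/4\gtrsim n^{-\alpha}$. Since $V_t\le V_\infty\le V_t(1-e^{-\tau\mu_n})^{-2}$, we obtain $V_\infty\to r$. Also $D_\infty=1$. The functions are monotone and their limits are continuous up to $s=\infty$, so the convergence is uniform.

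**Construction of $Y$.** Put $\nu=1-\beta$. A standard positive $\nu$-stable variable $S$ satisfies $\mathbb ES^{-\nu k}=\Gamma(1+k)/\Gamma(1+\nu k)$ for $k>-1$. Let $W$ have the size-biased law of $S^{-\nu}$, and let $U\sim\mathrm{Beta}(1+\nu,1-\nu)$ be independent of it. For $k>-2$,
$$\mathbb E(WU^\nu)^k=\frac{\Gamma(2+k)\Gamma(1+\nu)}{\Gamma(1+\nu+\nu k)}\cdot\frac{\Gamma(1+\nu+\nu k)}{\Gamma(1+\nu)\Gamma(2+\nu k)}=\frac{\Gamma(2+k)}{\Gamma(2+\nu k)}.$$
So $Y=c_\beta^\alpha(WU^\nu)^{-\alpha}$ has a density and satisfies (1). It is unbounded because $\mathbb EY^q\to\infty$ as $q\uparrow2\beta$. ∎

## Appendix E. Proof of Corollary 4.2

Fix a small $\epsilon>0$. Since $d(z/2)\le2d(z)$, for large $n$ there is an integer $t=t_n\to\infty$ such that $z=1/(\eta t)$ satisfies $\epsilon^2n/2\le d(z)\le\epsilon^2n$. By (2), w.h.p.
$$H\preceq\Sigma+C\epsilon(\Sigma+z),\qquad \Sigma+z\preceq2(H+z),$$
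with $C$ absolute. We have $z\Sigma^\dagger(I-G^t)\preceq I$ and $(I-G^t)^2\preceq I-G^t\preceq I-G^{2t}$. Therefore $V_t\le(1+2C\epsilon)D_t$. By Fact A.2, w.h.p.
$$D_t\ge\frac1n\operatorname{tr}\Sigma(\Sigma+z)^{-1}\ge\frac1{2n}\operatorname{tr}\Sigma(H+z)^{-1}\ge\frac{\epsilon^2}{8}.$$
Choose $\epsilon$ with $4C\epsilon\le M-1$. Theorem 4.1 gives
$$R_{t^*}\le R_t\le\sigma^2\Big(M-\frac{(M-1)\epsilon^2}{16}\Big)+o_P(1).$$
On the other hand, Theorem 4.1 and Lemma 5.2 give $R_{t^*}\ge M\sigma^2(1-D_{t^*})-o_P(1)$. Both claims follow. ∎
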